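\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Rc}{R_{\mathrm{crit}}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title[Reliability below the Critical Rate]{The Reliability Function Just below the Critical Rate for Three Classes of Noncommutative Classical-Quantum Channels}
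\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reliability function of a classical-quantum channel is known above the critical rate, where the random coding and sphere-packing exponents agree. We prove that the random coding exponent stays exact on an interval \emph{below} the critical rate for three classes of finite-input, finite-dimensional channels. The first consists of the binary-input channels with noncommuting outputs. The second consists of the channels with real, pairwise non-orthogonal outputs for which Winter's sphere-packing exponent exceeds Dalai's at the critical rate, for every optimal composition. The third consists of almost all channels whose output dimension exceeds twice the number of inputs, provided that the sphere-packing exponent is differentiable at the critical rate. We assume that the critical rate lies strictly between the order-zero R\'enyi capacity and the capacity, which is automatic for full-rank outputs. The channel need not be symmetric, and the converse applies to all codes and all measurements. The main tool is an inequality that bounds, in terms of the error probability, how strongly a collective rotation can couple different outcomes of the decoder.
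\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Below capacity, the optimal error probability $\epsilon^*(n,R)$ of codes with blocklength $n$ and rate $R$ decays exponentially. The decay is measured by the \emph{reliability function}
\[
E(R):=\limsup_{n\to\infty}-\frac1n\log\epsilon^*(n,R).
\]
For classical channels it lies between the random coding exponent \cite{Fan61,Gal65} and the sphere-packing exponent \cite{SGB67}:
\begin{equation}\label{eq:sandwich}
\Er(R):=\max_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}(C_\alpha-R)\;\le\;E(R)\;\le\;\Esp(R):=\sup_{0<\alpha\le1}\frac{1-\alpha}{\alpha}(C_\alpha-R)
\end{equation}
for $R>C_0$. Here $C_\alpha$ is the R\'enyi capacity of order $\alpha$, and $C=C_1$ is the capacity. The \emph{critical rate} is
\[
\Rc:=\inf\{R:\ \Er=\Esp\text{ on }[R,\infty)\}.
\]
Determining $E(R)$ below $\Rc$ requires a converse stronger than sphere packing. Building on work of Litsyn \cite{Lit99} and Burnashev, Barg and McGregor \cite{BM05} showed that $E=\Er$ on an interval below $\Rc$ for a range of binary symmetric and Gaussian channels. Burnashev \cite{Bur07,Bur15} enlarged both ranges. These proofs use linear programming, as in \cite{MRRW77}, to find many close pairs of codewords. They then show that the resulting error events do not overlap too much.

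For classical-quantum (c-q) channels, the study of $E(R)$ began with Burnashev and Holevo \cite{BH98}. Winter \cite{Win99} and Dalai \cite{Dal13} proved sphere-packing bounds with different exponents, $\widetilde E_{\mathrm{sp}}$ and $\Esp$. Cheng, Hsieh and Tomamichel \cite{CHT19} traced the difference to the Golden--Thompson inequality, and sharpened Dalai's bound to a polynomial prefactor. The lower bound in \eqref{eq:sandwich} was proved for all c-q channels by Renes \cite{Ren25} and by Li and Yang \cite{LY25}, and in one-shot form by Cheng and Liu \cite{CL25}. Thus $E(R)$ is known for $R\ge\Rc$, and Dalai \cite{Dal13} found its value at zero rate. The rates in between are posed as an open problem in \cite{LY25}. The classical method does not carry over directly, because noncommuting outputs have no error events whose overlaps could be counted.

In this paper we show that noncommutativity can itself be used to go beyond sphere packing. Assume $C_0<\Rc<C$, which holds whenever the outputs have full rank and are not all equal. Our main result (Theorem~\ref{theo:main}) is that, for some $\delta>0$,
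\begin{equation}\label{eq:intro}
E(R)=\Er(R)\qquad\text{for all }R>\Rc-\delta
\end{equation}
in each of the following cases.
\begin{enumerate}[(a)]
\item The input is binary and the two outputs do not commute. The output dimension is any finite number.
\item The outputs are real matrices and pairwise non-orthogonal, and Winter's exponent is strictly larger than Dalai's at $\Rc$ for every optimal composition.
\item The channel satisfies two linear independence conditions, and $\Esp$ is differentiable at $\Rc$. The two conditions hold for almost every channel whose output dimension exceeds twice the number of inputs.
\end{enumerate}
To our knowledge, no earlier work determines $E(R)$ at a positive rate below $\Rc$ for noncommuting full-rank outputs. Table~\ref{table} compares the known ranges.

Equation~\eqref{eq:intro} follows from a converse for each composition (Theorem~\ref{theo:line}). Under a balance condition, a point of the sphere-packing curve can be continued to the left along a line of slope $-1$. The length of the line is controlled by the commutators of the outputs with the optimal auxiliary state $\sigma$ of the sphere-packing bound. If these commutators vanish, the Golden--Thompson gap of \cite{CHT19} closes and our line has length zero.

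The proof has three steps.
\begin{enumerate}[(i)]
\item The operators of a good decoder almost commute with single-letter operators. By a path argument, we deduce that a small collective rotation can hardly couple two different outcomes of the decoder (Proposition~\ref{prop:transfer}). The same then holds for a Gaussian function $G$ of a collective observable.
\item We choose $G$ to dominate a type projection of $\sigma^{\otimes n}$. Positivity then forces a sum over pairs of codewords to be at least as large as for a random code.
\item Noncommutativity makes $G$ suppress the diagonal terms of this sum exponentially. The off-diagonal terms must account for the sum, and step (i) turns them into errors.
\end{enumerate}
Steps (ii) and (iii) are in the spirit of the linear programming method \cite{MRRW77}. Alrabiah and Guruswami \cite{AG26} recently derived bounds of that kind on the minimum distance from c-q channels. Step (i) adapts the canonical paths used for Poincar\'e inequalities \cite{DS91}, with weights taken from the bound of Nussbaum and Szko{\l}a \cite{NS09}.

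\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Channels & Rates with $E=\Er$ & Source\\
\midrule
Classical & $R\ge\Rc$ & \cite{Fan61,Gal65,SGB67}\\
Binary symmetric, Gaussian & also an interval below $\Rc$ & \cite{BM05,Bur07,Bur15}\\
Pure-state c-q & $R\ge\Rc$ & \cite{BH98,Dal13}\\
General c-q & $R\ge\Rc$ & \cite{Dal13,Ren25,LY25}\\
c-q, cases (a)--(c) & also an interval below $\Rc$ & Theorem~\ref{theo:main}\\
\bottomrule
\end{tabular}
\medskip
\caption{Ranges in which the random coding exponent is exact.}\label{table}
\end{table}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:gap} introduces the commutator gap and the balance condition. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:generic} treats the channels of case (c), and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

A c-q channel $\W$ maps each letter $x$ of a finite alphabet $\X$, with $|\X|\ge2$, to a density operator $W_x$ on $\mathbb C^d$. Throughout, the outputs are \emph{pairwise non-orthogonal}:
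\begin{equation}\label{eq:nonorth}
\Tr[W_xW_{x'}]>0\qquad\text{for all }x,x'\in\X.
\end{equation}
This is automatic in cases (a) and (c). The channel is \emph{real} if all $W_x$ are real matrices in one orthonormal basis. We fix decompositions $W_x=\sum_i\lambda_{x,i}|e_{x,i}\rangle\langle e_{x,i}|$ with orthonormal vectors and $\lambda_{x,i}>0$. Powers are taken on the support. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\|\cdot\|_1$ is the $\ell_1$-norm of a vector. We write $a_n\doteq b_n$ if $a_n=b_n\e^{o(n)}$.

\subsection{Error-Exponent Functions}
For a distribution $P$ on $\X$, a state $\sigma$ and $\alpha\in(0,1)$, let
\[
D_\alpha(\W\|\sigma|P):=\frac1{\alpha-1}\sum_xP(x)\log\Tr[W_x^\alpha\sigma^{1-\alpha}],\qquad I_\alpha(P):=\min_\sigma D_\alpha(\W\|\sigma|P).
\]
Then $C_\alpha=\max_PI_\alpha(P)$, and the orders $0$ and $1$ are defined by limits. Put
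\[
F_{R,P}(\alpha,\sigma):=\frac{1-\alpha}{\alpha}\big(D_\alpha(\W\|\sigma|P)-R\big),\qquad
\Esp(R,P):=\sup_{0<\alpha<1}\min_\sigma F_{R,P}(\alpha,\sigma).
\]
This function is denoted $E^{(2)}_{\mathrm{sp}}$ in \cite{CHT19}, and $\Esp(R)=\max_P\Esp(R,P)$. A maximizer $P$ is called \emph{optimal} at $R$. We use the following facts.

\begin{prop}[{\cite[Propositions 2--4]{CHT19}}]\label{prop:known}\leavevmode
\begin{enumerate}[(i)]
\item The function $I_\alpha(P)$ is continuous. Its minimizer $\sigma=\sigma_{\alpha,P}$ is unique and satisfies
\begin{equation}\label{eq:fixed}
\sigma^\alpha=\sum_xp_xW_x^\alpha,\qquad p_x:=P(x)\big/\Tr[W_x^\alpha\sigma^{1-\alpha}].
\end{equation}
\item For $R>C_0$, the function $\Esp(R,P)$ is continuous in $(R,P)$, and convex and non-increasing in $R$.
\item If $C_0<R<C$ and $\Esp(R,P)>0$, then $F_{R,P}$ has a unique saddle-point $(\alpha^\star_{R,P},\sigma^\star_{R,P})$. It is continuous in $(R,P)$, it has $0<\alpha^\star_{R,P}<1$, and $\partial_R\Esp(R,P)=-(1-\alpha^\star_{R,P})/\alpha^\star_{R,P}$.
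\end{enumerate}
\end{prop}

By \cite[Theorem 6]{CHT19}, Winter's exponent $\widetilde E_{\mathrm{sp}}(R,P)$ is given by the formula for $\Esp(R,P)$ with $\Tr[W_x^\alpha\sigma^{1-\alpha}]$ replaced by $\Tr\e^{\alpha\log W_x+(1-\alpha)\log\sigma}$.

\subsection{Codes}
A code consists of words $x^n(m)\in\X^n$, $m=1,\dots,M$, and operators $\Lambda_m\ge0$ with $\sum_m\Lambda_m\le\one$. We write
\[
W_m:=\bigotimes_{t=1}^nW_{x_t(m)},\qquad V_m:=\Lambda_m^{1/2},\qquad \epsilon_m:=1-\Tr[W_m\Lambda_m],\qquad \Err:=\sum_m\epsilon_m .
\]
The average error probability is $\Err/M$, and $\epsilon^*(n,R)$ is its minimum for $M=\lceil\e^{nR}\rceil$. Since $(1-v)^2\le1-v^2$ on $[0,1]$,
\begin{equation}\label{eq:gentle}
\|W_m^{1/2}(\one-V_m)\|_2^2\le\epsilon_m .
\end{equation}

Let $E(R,P)$ be the supremum of $\limsup-\frac1n\log(\Err/M)$ over sequences of constant composition codes whose lengths tend to infinity, whose rates tend to $R$, and whose compositions tend to $P$. Every code has a constant composition subcode with at least a fraction $(n+1)^{-|\X|}$ of its words. Together with the sphere-packing bound for a fixed composition (\cite{DW17}, \cite[Propositions 10 and 12]{CHT19}), this gives
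\begin{equation}\label{eq:reduction}
E(R)\le\sup_PE(R,P),\qquad E(R,P)\le\Esp(R,P)\quad(C_0<R<C).
\end{equation}

\subsection{Tilted Nussbaum--Szko{\l}a Distributions}
A \emph{triple} $(P,\alpha,\sigma)$ consists of a distribution $P$, an order $\alpha\in(0,1)$, and a state $\sigma=\sum_jq_j|f_j\rangle\langle f_j|$ with $Z_x:=\Tr[W_x^\alpha\sigma^{1-\alpha}]>0$ for all $x$. We associate with it the distributions
\[
v_x(i,j):=\frac{\lambda_{x,i}^\alpha q_j^{1-\alpha}|\langle e_{x,i}|f_j\rangle|^2}{Z_x},\qquad \nu(x,i):=P(x)\sum_jv_x(i,j).
\]
Let $\psi:=\sum_xP(x)\log Z_x$. Its derivative in $\alpha$ is $\psi'=\sum_{x,i,j}P(x)v_x(i,j)\log(\lambda_{x,i}/q_j)$. The rate and the exponent of the triple are
\begin{equation}\label{eq:RE}
R_*:=\alpha\psi'-\psi,\qquad E_*:=-\psi-(1-\alpha)\psi'.
\end{equation}
By \eqref{eq:nonorth} and \eqref{eq:fixed}, each $(P,\alpha,\sigma_{\alpha,P})$ is a triple. We call $(P,\alpha^\star_{R,P},\sigma^\star_{R,P})$ the \emph{saddle triple} at $(R,P)$. For this triple, the equation $\partial_\alpha F_{R,P}=0$ gives $R_*=R$ and $E_*=\Esp(R,P)$.

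We need the same objects for pairs of outputs. For $s\in[0,1]$ let $Q_s(x,x'):=\Tr[W_x^sW_{x'}^{1-s}]$, which is at least $\Tr[W_xW_{x'}]$. For a distribution $\tau$ on $\X^2$, define
\begin{gather*}
\mu^s_{x,x'}(i,j):=\frac{\lambda_{x,i}^s\lambda_{x',j}^{1-s}|\langle e_{x,i}|e_{x',j}\rangle|^2}{Q_s(x,x')},\qquad
\nu_{\tau,s}(x,i):=\sum_{x',j}\tau(x,x')\mu^s_{x,x'}(i,j),\\
J_{\tau,s}:=\sum_{x,x'}\tau(x,x')\frac{[W_x^s,W_{x'}^{1-s}]}{Q_s(x,x')}.
\end{gather*}
A \emph{Chernoff parameter} of $\tau$ is a minimizer of the convex function $s\mapsto\sum_{x,x'}\tau(x,x')\log Q_s(x,x')$ on $[0,1]$.

\section{The Commutator Gap and Balanced Triples}\label{sec:gap}

Our converse needs two properties of a triple. The first is a positive \emph{commutator gap}. For $\eta\ge0$, let
\begin{equation}\label{eq:Delta}
\Delta_\eta:=\sum_xP(x)\log\frac{\Tr[W_x^\alpha\sigma^{1-\alpha}]}{\Tr\big[\big(W_x^{\alpha/2}(\sigma+\eta\one)^{(1-\alpha)/2}\big)^2\big]} .
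\end{equation}
This is jointly continuous in $\eta$ and the triple. The parameter $\eta$ only serves to keep $\log(\sigma+\eta\one)$ bounded. Call a triple \emph{noncommutative} if $[W_x,\sigma]\ne0$ for some $x$ with $P(x)>0$.

\begin{lemm}\label{lemm:gap}
A noncommutative triple has $\Delta_0>0$. The saddle triple at $(R,P)$ is noncommutative if $\widetilde E_{\mathrm{sp}}(R,P)>\Esp(R,P)$. It is also noncommutative if $|\X|=2$ and the two outputs do not commute.
\end{lemm}

\begin{proof}
The first claim follows from the identity $\Tr[A^2B^2]-\Tr[(AB)^2]=\frac12\|[A,B]\|_2^2$ for Hermitian $A,B$.

Suppose that $\sigma^\star_{R,P}$ commutes with every $W_x$ in the support of $P$. Using it as a trial state in the formula for Winter's exponent gives
\[
\widetilde E_{\mathrm{sp}}(R,P)\le\sup_\alpha F_{R,P}(\alpha,\sigma^\star_{R,P})=\Esp(R,P).
\]
If $|\X|=2$, then $P$ has full support because $\Esp(R,P)>0$. Equation~\eqref{eq:fixed} then shows that the two outputs commute.
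\end{proof}

The second property concerns the overlap of two codewords when one of them is rotated by $(\e^{\ii\theta h})^{\otimes n}$. If their joint type is $\tau$, the first-order change of the logarithm of the overlap is proportional to $\Tr[hJ_{\tau,s}]$. We need it to be small for those pairs whose overlap is carried by eigenvectors of type close to $\nu$.

\begin{defn}\label{defn:balanced}
Let $\Gamma\ge0$. A triple is \emph{$\Gamma$-balanced} if every $\tau$ with equal marginals has a Chernoff parameter $s$ such that
\[
|\Tr[hJ_{\tau,s}]|\le\Gamma\,\|h\|\,\|\nu_{\tau,s}-\nu\|_1
\]
for every operator $h$ that is a real-valued function of $\sigma$.
\end{defn}

\begin{lemm}\label{lemm:balanced}
If $|\X|=2$ or the channel is real, then every triple $(P,\alpha,\sigma_{\alpha,P})$ is $0$-balanced.
\end{lemm}

\begin{proof}
If $|\X|=2$, a distribution $\tau$ with equal marginals is symmetric. Since $Q_s(x,x')=Q_{1-s}(x',x)$, the value $s=\frac12$ is a Chernoff parameter, and $J_{\tau,1/2}=0$ by antisymmetry.

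If the channel is real, then $\sigma_{\alpha,P}$ is real by uniqueness. Hence $h$ is real symmetric, while $J_{\tau,s}$ is real antisymmetric, so $\Tr[hJ_{\tau,s}]=0$.
\end{proof}

\section{The Reliability Function below the Critical Rate}\label{sec:main}

We now state the main results. Generic channels are defined in Section~\ref{sec:generic}, and almost every channel with $d>2|\X|$ is generic.

\begin{theo}[Exactness of the Random Coding Exponent]\label{theo:main}
Let $\W$ have pairwise non-orthogonal outputs, and let $C_0<\Rc<C$.\footnote{These inequalities hold if the outputs have full rank and are not all equal. Then $C_0=0<C_{1/2}$. Let $E_0(s,P):=-\log\Tr[(\sum_xP(x)W_x^{1/(1+s)})^{1+s}]$, so that $\max_PE_0(s,P)=sC_{1/(1+s)}$ \cite{CHT19}, and let $P$ be a maximizer at $s=1$. The function $E_0(\cdot,P)$ is analytic, nonnegative and concave \cite{CH16}, hence non-decreasing, and it vanishes at $0$. If $\Rc=0$, it would be constant on $[1,\infty)$ and so identically zero. If $C_{1/2}=C$, it would be linear on $[0,1]$ and so everywhere, which gives $C_0=C$. Thus $0<\Rc\le C_{1/2}<C$.} Assume one of the following.
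\begin{enumerate}[(a)]
\item $|\X|=2$ and the two outputs do not commute.
\item The channel is real, and the saddle triple at $(\Rc,P)$ is noncommutative for every $P$ that is optimal at $\Rc$. This holds if $\widetilde E_{\mathrm{sp}}(\Rc,P)>\Esp(\Rc,P)$ for these $P$.
\item The channel is generic and $\Esp$ is differentiable at $\Rc$.
\end{enumerate}
Then there is $\delta>0$ such that $E(R)=\Er(R)$ for all $R>\Rc-\delta$.
\end{theo}

The theorem rests on the following converse.

\begin{theo}[Converse for a Fixed Composition]\label{theo:line}
Let $\W$ have pairwise non-orthogonal outputs, and let $0<\eta\le1$ and $\Gamma\ge0$. There is $K>0$, depending only on $\W$, $\eta$ and $\Gamma$, such that every $\Gamma$-balanced triple $(P,\alpha,\sigma)$ with $\Delta_\eta>0$ satisfies
\begin{equation}\label{eq:line}
E(R,P)\le E_*+R_*-R\qquad\text{whenever}\quad 0\le R_*-R<\min\Big\{\frac{\Delta_\eta}2,\frac{\Delta_\eta^2}{K}\Big\}.
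\end{equation}
\end{theo}

For a fixed composition, no assumption on $\Rc$ or on differentiability is needed.

\begin{coro}\label{coro:cc}
Let $\W$ have pairwise non-orthogonal outputs and be binary-input, real or generic. Suppose that the triple $(P,\frac12,\sigma_{1/2,P})$ is noncommutative, and let $R_*$ be its rate. Then there is $\delta>0$ such that $E(R,P)=I_{1/2}(P)-R$ for all positive $R\in(R_*-\delta,R_*]$.
\end{coro}

Section~\ref{ssec:decoder} proves the estimates on the decoder. The three statements are proved in Section~\ref{ssec:proofs}.

\subsection{A Transfer Inequality for Decoders}\label{ssec:decoder}
Fix a code and a unitary $u$ on $\mathbb C^d$. For $S\subseteq\{1,\dots,n\}$, let $U_S$ act as $u$ at the positions in $S$ and as the identity elsewhere.

The following notation refers to a pair $m\ne m'$ with words $x^n$ and $x'^n$, which we do not display. A \emph{cell} at position $t$ is a pair $a=(i,j)$ of eigenvector indices of $W_{x_t}$ and $W_{x'_t}$. Put
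\[
u(a):=\langle e_{x_t,i}|u|e_{x'_t,j}\rangle,\quad g(a):=\langle e_{x_t,i}|e_{x'_t,j}\rangle,\quad \lambda(a):=\lambda_{x_t,i},\quad \lambda'(a):=\lambda_{x'_t,j}.
\]
For a string $z$ of cells on any set of positions, let $\lambda(z)$ and $\lambda'(z)$ be the corresponding products, and let
\[
w(z):=\min\{\lambda(z),\lambda'(z)\},\qquad w_s(z):=\lambda(z)^s\lambda'(z)^{1-s}.
\]
A string $z=(i_t,j_t)_{t=1}^n$ labels the matrix element $X(z):=\langle\otimes_te_{x_t,i_t}|X|\otimes_te_{x'_t,j_t}\rangle$ of an operator $X$. Clearly
\begin{equation}\label{eq:minnorm}
\sum_zw(z)|X(z)|^2\le\min\big\{\|W_m^{1/2}X\|_2^2,\ \|XW_{m'}^{1/2}\|_2^2\big\}.
\end{equation}

We study the operators $T_S:=V_mU_SV_{m'}$. For $t\notin S$, cells $a,b$ at position $t$, and a string $y$ on the other positions, define
\[
\Xi_{S,t}(y,a,b):=g(b)\,T_{S\cup\{t\}}(y,a)-u(a)\,T_S(y,b).
\]
This would vanish if $V_m$ and $V_{m'}$ were absent. The next lemma shows that a good decoder keeps it small, for every $S$.

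\begin{lemm}[Local Relation]\label{lemm:local}
There is a constant $A$, depending only on $\W$, such that for all $u$, $S$ and $t\notin S$,
\[
\sum_{m\ne m'}\sum_zw(z)|T_\emptyset(z)|^2\le\Err,\qquad
\sum_{m\ne m'}\sum_{y,a,b}w(y)|\Xi_{S,t}(y,a,b)|^2\le A\,\Err .
\]
\end{lemm}

\begin{proof}
By \eqref{eq:minnorm} and $\sum_{m'\ne m}\Lambda_{m'}\le\one-\Lambda_m$, the first sum is at most $\sum_m\Tr[W_m\Lambda_m(\one-\Lambda_m)]\le\Err$.

For the second sum, fix the letters $x,x'$ at position $t$ and the cells $a=(i,j)$, $b=(k,l)$. There are at most $|\X|^2d^4$ choices. All sums over $m,m'$ below are restricted to words with these letters. Consider the matrix units $X_{ik}:=|e_{x,i}\rangle\langle e_{x,k}|$ and $Y_{lj}:=|e_{x',l}\rangle\langle e_{x',j}|$ acting at position $t$. For such $X,Y$ and a unitary $U$, put
\begin{equation}\label{eq:comm}
N(X,U,Y):=XV_mUV_{m'}Y-V_mXUYV_{m'}=[X,V_m]\,UV_{m'}Y+V_mXU\,[V_{m'},Y].
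\end{equation}
The operators $g(b)X_{ii}U_{S\cup\{t\}}Y_{jj}$ and $u(a)X_{ik}U_SY_{lj}$ are equal, since both act as $g(b)u(a)|e_{x,i}\rangle\langle e_{x',j}|$ at position $t$. Therefore
\begin{equation}\label{eq:XiN}
\Xi_{S,t}(y,a,b)=\big[g(b)N(X_{ii},U_{S\cup\{t\}},Y_{jj})-u(a)N(X_{ik},U_S,Y_{lj})\big](y,a).
\end{equation}

Let $\lambda_{\min}$ be the smallest $\lambda_{x,i}$. We have $W_m^{1/2}X_{ik}=(\lambda_{x,i}/\lambda_{x,k})^{1/2}X_{ik}W_m^{1/2}$ and $[X,V_m]=[\one-V_m,X]$. So \eqref{eq:gentle} gives
\[
\|W_m^{1/2}[X,V_m]\|_2^2\le4\epsilon_m/\lambda_{\min}.
\]
Since $\|Y\|\le1$ and $\sum_{m'}V_{m'}^2\le\one$,
\[
\sum_{m,m'}\|W_m^{1/2}[X,V_m]\,UV_{m'}Y\|_2^2\le\sum_m\|W_m^{1/2}[X,V_m]\|_2^2\le4\Err/\lambda_{\min}.
\]
The last term of \eqref{eq:comm} is treated in the same way, with $W_{m'}^{1/2}$ on the right and the sum over $m$ taken first. By \eqref{eq:minnorm},
\[
\sum_{m\ne m'}\sum_zw(z)|N(X,U,Y)(z)|^2\le16\,\Err/\lambda_{\min}.
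\]
The claim follows from \eqref{eq:XiN}, because $|g(b)|,|u(a)|\le1$ and $w(y)\le w(y,a)/\lambda_{\min}$.
\end{proof}

Given a type $\nu_n$ of pairs $(x,i)$, let $\Pi_m$ be the projection onto the span of those vectors $\otimes_te_{x_t(m),i_t}$ for which $(x_t(m),i_t)_t$ has type $\nu_n$. Then
\[
W_m\Pi_m=\lambda\Pi_m,\qquad\lambda:=\prod_{x,i}\lambda_{x,i}^{n\nu_n(x,i)}.
\]
Given a triple and $\eta\in(0,1]$, let $h:=\log(\sigma+\eta\one)$, so that $\|h\|\le\log(2/\eta)$. Let $H:=\sum_th_t$, where $h_t$ acts as $h$ at position $t$.

\begin{prop}[Transfer Inequality]\label{prop:transfer}
There is $K>0$, depending only on $\W$, $\eta$ and $\Gamma$, with the following property. For every $\Gamma$-balanced triple, every sequence of constant composition codes and all types $\nu_n\to\nu$,
\[
\lambda\sum_{m\ne m'}\big\|\Pi_mV_m\e^{\ii\theta H}V_{m'}\Pi_{m'}\big\|_2^2\le\e^{Kn\theta^2+o(n)}\,\Err,
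\]
where $o(n)$ is uniform in $\theta\in\mathbb R$.
\end{prop}

It is essential that the exponent is quadratic in $\theta$, because we will integrate the bound against a Gaussian.

\begin{proof}
Take $u=\e^{\ii\theta h}$ and write $T:=T_{\{1,\dots,n\}}$. Fix a pair $m\ne m'$. Its joint type $\tau$ has equal marginals. Let $s$ be the Chernoff parameter given by Definition~\ref{defn:balanced}, and abbreviate
\[
Q_t:=Q_s(x_t,x'_t),\qquad \mu_t(b):=\mu^s_{x_t,x'_t}(b)=w_s(b)|g(b)|^2/Q_t .
\]
Let $\mathcal Z$ be the set of strings $z=(i_t,j_t)_t$ for which $(x_t,i_t)_t$ and $(x'_t,j_t)_t$ both have type $\nu_n$. On $\mathcal Z$ we have $\lambda(z)=\lambda'(z)=\lambda$, so
\begin{equation}\label{eq:target}
\lambda\|\Pi_mT\Pi_{m'}\|_2^2=\sum_{z\in\mathcal Z}w_s(z)|T(z)|^2 .
\end{equation}
All $o(n)$ terms below are uniform in the pair, in $z$ and in $\theta$.

\emph{Step 1: a single position.} Let $\hat\theta:=\theta$ if $|\theta|\le1$, and $\hat\theta:=0$ otherwise. Define
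\[
\phi(x,i):=-\Gamma\|h\|\,|\hat\theta|\,\sgn\big(\nu_{\tau,s}(x,i)-\nu(x,i)\big),\qquad
\gamma_t:=-\ii\Tr\big[h[W_{x_t}^s,W_{x'_t}^{1-s}]\big]/Q_t\in\mathbb R.
\]
For a cell $a=(i,j)$ at position $t$, write $\phi(a):=\phi(x_t,i)$ and set
\[
\xi_t(a):=\hat\theta\gamma_t+\sum_b\mu_t(b)\phi(b)-\phi(a).
\]
We claim that, for a suitable $K$,
\begin{equation}\label{eq:site}
\sum_a\frac{w_s(a)|u(a)|^2}{Q_t}\,\e^{-\xi_t(a)}\le\e^{K\theta^2}.
\end{equation}
Indeed, $\sum_aw_s(a)|u(a)|^2=\Tr[W_{x_t}^suW_{x'_t}^{1-s}u^\dagger]$ has derivative $Q_t\gamma_t$ at $\theta=0$. For $|\theta|\le1$, regard the left side of \eqref{eq:site} as a function of independent variables $(\theta,\phi)$. It equals $1$ at the origin and has zero gradient there. By \eqref{eq:nonorth}, its second derivatives are bounded in terms of $\W$, $\eta$ and $\Gamma$, uniformly in $s$. Since $|\phi|\le\Gamma\|h\||\theta|$, Taylor's theorem gives \eqref{eq:site}. For $|\theta|>1$ the left side is at most $d/Q_t$, and we enlarge $K$. Thus
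\[
\tilde\mu_t(a):=\frac{w_s(a)|u(a)|^2}{Q_t}\,\e^{-\xi_t(a)-K\theta^2}
\]
has total mass at most one. For $z\in\mathcal Z$, the balance condition yields
\begin{equation}\label{eq:drift}
\frac1n\sum_t\xi_t(z_t)=-\ii\hat\theta\Tr[hJ_{\tau,s}]+\sum_{x,i}\phi(x,i)\big(\nu_{\tau,s}-\nu_n\big)(x,i)\le\Gamma\|h\|\,\|\nu-\nu_n\|_1=o(1).
\end{equation}

\emph{Step 2: a random path.} Fix $z\in\mathcal Z$. Draw a string $z'$ from $\mu:=\bigotimes_t\mu_t$, so that $g(z'_t)\ne0$ for all $t$. Independently, draw a uniformly random ordering $t_1,\dots,t_n$ of the positions, and put $S_k:=\{t_1,\dots,t_k\}$. Define $c_{-1}:=0$ and
\[
c_k:=T_{S_k}\big(z_{S_k},z'_{S_k^c}\big)\prod_{t\notin S_k}\frac{u(z_t)}{g(z'_t)},\qquad0\le k\le n.
\]
Then $c_n=T(z)$. For $k\ge1$, with $a=z_{t_k}$, $b=z'_{t_k}$ and $y=(z_{S_{k-1}},z'_{S_k^c})$,
\begin{equation}\label{eq:increment}
c_k-c_{k-1}=\frac{\Xi_{S_{k-1},t_k}(y,a,b)}{g(b)}\prod_{t\notin S_k}\frac{u(z_t)}{g(z'_t)} .
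\end{equation}

For any string let $L:=\log(\lambda/\lambda')$, which is a sum of bounded terms over the positions. Then
\[
\log(w_s/w)=\ell(L),\qquad \ell(L):=\max\{sL,(s-1)L\}.
\]
The function $\ell$ is subadditive, positively homogeneous and $1$-Lipschitz. We have $L(z)=0$. The mean $\mathbb E L(z')$ is the derivative of $\sum_t\log Q_t$ in $s$. As $s$ is a minimizer, this mean is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In all cases $\ell(\mathbb EL(z'))=0$.

Let $\mathcal G_z$ be the event that $|L(z')-\mathbb EL(z')|\le n^{2/3}$ and that, for every $k$, each of the sums
\[
L(z_{S_k}),\qquad L(z'_{S_k^c}),\qquad\sum_{t\notin S_k}\xi_t(z_t)
\]
is within $n^{2/3}$ of its proportional share of the sum over all positions. Hoeffding's inequalities for independent variables and for sampling without replacement \cite{Hoe63}, with a union bound over $k$, give $\Pr[\mathcal G_z]\ge\frac12$ for large $n$. On $\mathcal G_z$, the properties of $\ell$ and \eqref{eq:drift} give, for all $k$,
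\begin{equation}\label{eq:good}
w_s(y)\le\e^{o(n)}w(y),\qquad w_s(z')\le\e^{o(n)}w(z'),\qquad\sum_{t\notin S_k}\xi_t(z_t)\le o(n).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:path}
|T(z)|^2\le2(n+1)\,\mathbb E\Big[\one_{\mathcal G_z}\sum_{k=0}^n|c_k-c_{k-1}|^2\Big].
\end{equation}

\emph{Step 3: summation.} Fix the ordering and $k\ge1$. By \eqref{eq:increment}, the factors $|g|^2$ cancel in
\[
\mu(z')\,w_s(z)\,|c_k-c_{k-1}|^2=\mu(z'_{S_{k-1}})\,\frac{w_s(a)w_s(b)}{Q_{t_k}}\,w_s(y)\,|\Xi_{S_{k-1},t_k}(y,a,b)|^2\prod_{t\notin S_k}\frac{w_s(z_t)|u(z_t)|^2}{Q_t}.
\]
On $\mathcal G_z$, by \eqref{eq:good}, the right side is at most
\[
\e^{Kn\theta^2+o(n)}\,w(y)\,|\Xi_{S_{k-1},t_k}(y,a,b)|^2\;\mu(z'_{S_{k-1}})\prod_{t\notin S_k}\tilde\mu_t(z_t).
\]
The pair $(z,z')$ consists of $(y,a,b)$ and the two strings $z'_{S_{k-1}}$ and $z_{S_k^c}$. Summing over these two strings contributes a factor of at most one. The term $k=0$ is handled in the same way, with $w(z')|T_\emptyset(z')|^2$ in place of $w(y)|\Xi|^2$. Hence \eqref{eq:target} and \eqref{eq:path} give
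\[
\lambda\|\Pi_mT\Pi_{m'}\|_2^2\le\e^{Kn\theta^2+o(n)}\,\mathbb E\Big[\sum_{z'}w(z')|T_\emptyset(z')|^2+\sum_{k=1}^n\sum_{y,a,b}w(y)|\Xi_{S_{k-1},t_k}(y,a,b)|^2\Big].
\]
The remaining expectation is over the ordering, whose law does not depend on $(m,m')$. We sum over pairs inside it and apply Lemma~\ref{lemm:local}. This bounds the summed bracket by $(1+nA)\Err$.
\end{proof}

\subsection{Proofs of the Main Results}\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{theo:line}]
Take $K$ from Proposition~\ref{prop:transfer}, and write $\Delta:=\Delta_\eta$ and $\delta:=\min\{\Delta/2,\Delta^2/K\}$. Consider constant composition codes whose compositions tend to $P$, with $M\doteq\e^{nR}$.

\emph{Step 1: the projections.} For a codeword $x^n$, draw $(i_t,j_t)$ from $v_{x_t}$ independently. There are polynomially many types. So by the law of large numbers we can choose a type $\nu_n$ for $(x_t,i_t)_t$ and a type $\omega_n$ for $(j_t)_t$ that occur together with probability $\e^{-o(n)}$, and that converge to the corresponding marginals of $P(x)v_x(i,j)$. In particular $\nu_n\to\nu$.

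Let $\Pi_m$ and $\lambda$ correspond to $\nu_n$. Let $\Theta$ be the projection onto the span of the vectors $\otimes_tf_{j_t}$ of type $\omega_n$. Then $\sigma^{\otimes n}\Theta=q\Theta$ and $H\Theta=H_0\Theta$ for numbers $q>0$ and $H_0\ge\log q$. Also $\Tr\Theta\le1/q$.

By permutation invariance, $p:=\Tr[\Theta\Pi_m]$ does not depend on $m$. The probability of the two types is $\lambda^\alpha q^{1-\alpha}p/\prod_tZ_{x_t}$, and $\lambda/q\doteq\e^{n\psi'}$. With \eqref{eq:RE} we obtain
\begin{equation}\label{eq:sizes}
\lambda^\alpha q^{1-\alpha}p\doteq\e^{n\psi},\qquad\lambda p\doteq\e^{-nE_*},\qquad qp\doteq\e^{-nR_*}.
\end{equation}

Put $B_m:=V_m\Pi_mV_m$, $B:=\sum_mB_m$, and
\[
\Sigma:=\Tr[(\Theta B)^2]=\sum_{m,m'}\|\Pi_{m'}V_{m'}\Theta V_m\Pi_m\|_2^2 .
\]
From \eqref{eq:gentle} and $\lambda\Pi_m\le W_m$ we get $\|\Pi_m(\one-V_m)\|_2^2\le\epsilon_m/\lambda$. Therefore
\begin{equation}\label{eq:close}
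\|B_m-\Pi_m\|_2^2\le\frac{4\epsilon_m}\lambda,\qquad\Tr[\Theta B_m]=\|\Pi_mV_m\Theta\|_2^2\ge\frac p2-\frac{\epsilon_m}\lambda .
\end{equation}
If $\Err\ge M\lambda p/4$, the error exponent is at most $E_*$ and there is nothing to prove. Otherwise $\Tr[\Theta B]\ge Mp/4$, and
\begin{equation}\label{eq:lower}
\Sigma\ge\frac{(\Tr[\Theta B])^2}{\Tr\Theta}\ge\frac{qM^2p^2}{16}.
\end{equation}

\emph{Step 2: the off-diagonal terms.} Define
\[
G:=\exp\Big\{-\frac{(H-H_0)^2}{4Kn}\Big\}=\sqrt{\frac{Kn}\pi}\int_{\mathbb R}\e^{-Kn\theta^2}\e^{\ii\theta(H-H_0)}\,\mathrm d\theta .
\]
Since $\Theta\le G\le\one$,
\begin{equation}\label{eq:positivity}
\Sigma\le\Tr[\Theta BGB]=\sum_{m\ne m'}\Tr[\Theta B_mGB_{m'}]+\sum_m\|G^{1/2}B_m\Theta\|_2^2 .
\end{equation}
Minkowski's inequality and Proposition~\ref{prop:transfer} give
\[
\Big(\sum_{m\ne m'}\|\Pi_mV_mGV_{m'}\Pi_{m'}\|_2^2\Big)^{1/2}
\le\e^{o(n)}\sqrt{\frac{\Err}{\lambda}}\,\sqrt{\frac{Kn}\pi}\int_{\mathbb R}\e^{-Kn\theta^2/2}\,\mathrm d\theta
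=\e^{o(n)}\sqrt{\frac{2\Err}{\lambda}} .
\]
Each term of the first sum in \eqref{eq:positivity} equals $\Tr[(\Pi_{m'}V_{m'}\Theta V_m\Pi_m)(\Pi_mV_mGV_{m'}\Pi_{m'})]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:offdiag}
\sum_{m\ne m'}\Tr[\Theta B_mGB_{m'}]\le\e^{o(n)}\sqrt{\Sigma\,\Err/\lambda}\le\frac\Sigma2+\e^{o(n)}\frac{\Err}{\lambda}.
\end{equation}

\emph{Step 3: the diagonal terms.} By \eqref{eq:close},
\begin{equation}\label{eq:diag1}
\|G^{1/2}B_m\Theta\|_2^2\le2\Tr[\Theta\Pi_mG\Pi_m]+8\epsilon_m/\lambda .
\end{equation}
Let $X:=\e^{(1-\alpha)(H-H_0)/2}$, which is a multiple of a product operator. We have $\Theta\le X$ and $\Pi_m\le\lambda^{-\alpha/2}W_m^{\alpha/2}$. The map $Y\mapsto\Tr[(XY)^2]=\|X^{1/2}YX^{1/2}\|_2^2$ is monotone on positive operators. Using $H_0\ge\log q$, \eqref{eq:Delta} and \eqref{eq:sizes}, we find
\begin{align*}
\Tr[\Theta\Pi_mX\Pi_m]\le\Tr[(X\Pi_m)^2]&\le\lambda^{-\alpha}\Tr[(XW_m^{\alpha/2})^2]\\
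&\le\lambda^{-\alpha}q^{\alpha-1}\e^{n(\psi-\Delta)+o(n)}=p\,\e^{-n\Delta+o(n)} .
\end{align*}
This is the only place where noncommutativity is used.

For $0\le\gamma\le1$, completing the square gives $G\le\e^{Kn\gamma^2/4}X^\gamma$. Jensen's inequality in the state $\Pi_m\Theta\Pi_m/p$ then yields
\begin{equation}\label{eq:diag2}
\Tr[\Theta\Pi_mG\Pi_m]\le p\,\e^{Kn\gamma^2/4-n\gamma\Delta+o(n)}\le p\,\e^{-n\delta+o(n)},
\end{equation}
where the last step takes $\gamma=\min\{1,2\Delta/K\}$.

\emph{Step 4: conclusion.} Combining \eqref{eq:lower}--\eqref{eq:diag2} and dividing by $Mp$, we get
\[
Mqp\le\e^{o(n)}\Big(\frac{\Err}{M\lambda p}+\e^{-n\delta}\Big).
\]
By \eqref{eq:sizes}, the left side is $\e^{-n(R_*-R)+o(n)}$. Since $R_*-R<\delta$, the last term is negligible. Hence $\Err/M\ge\e^{-n(E_*+R_*-R)-o(n)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:cc}]
The triple is balanced, by Lemma~\ref{lemm:balanced} or by Proposition~\ref{prop:generic} below. By Lemma~\ref{lemm:gap}, $\Delta_\eta>0$ for small $\eta$. At order $\frac12$ we have $E_*+R_*=-2\psi=I_{1/2}(P)$, so Theorem~\ref{theo:line} gives the upper bound. The constant composition random coding bound \cite[Theorem 4.3]{CL25} at order $\frac12$ gives $E(R,P)\ge I_{1/2}(P)-R$.
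\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $R_0:=\Rc$. By continuity, $\Er(R_0)=\Esp(R_0)>0$. Suppose that the theorem fails. By \eqref{eq:sandwich} and \eqref{eq:reduction}, there are rates $R_j\uparrow R_0$ and distributions $P_j$ with
\begin{equation}\label{eq:contra}
\Er(R_j)<E(R_j,P_j)\le\Esp(R_j,P_j).
\end{equation}
We may assume that $P_j\to P_0$, and then $P_0$ is optimal at $R_0$. Moreover $\alpha^\star_{R_j,P_j}<\frac12$, since otherwise $\Esp(R_j,P_j)\le\Er(R_j)$.

In case (c), the function $\Esp(\cdot,P_0)$ touches $\Esp$ from below at $R_0$, so their derivatives agree there. The common derivative is at least $-1$, because $\Esp=\Er$ to the right of $R_0$. Thus $\alpha^\star_{R_0,P_0}\ge\frac12$, and by continuity
\begin{equation}\label{eq:half}
\alpha^\star_{R_0,P_0}=\tfrac12\qquad\text{in case (c)}.
\end{equation}

In all three cases the saddle triple at $(R_0,P_0)$ is noncommutative. This follows from Lemma~\ref{lemm:gap} in case (a), from the hypothesis in case (b), and from \eqref{eq:half} and Proposition~\ref{prop:generic} in case (c). So this triple has $\Delta_\eta>0$ for some $\eta>0$. Let $\Gamma=0$ in cases (a) and (b), and take $\Gamma$ from Proposition~\ref{prop:generic} in case (c). This fixes $K$.

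By continuity there is $\delta>0$ such that, for $j=0$ and for all large $j$, and for all $\varrho\in[0,\delta]$, the saddle triple at $(R_j+\varrho,P_j)$ exists and satisfies $\min\{\Delta_\eta/2,\Delta_\eta^2/K\}>\delta$. This triple is $\Gamma$-balanced in cases (a) and (b). It is also $\Gamma$-balanced in case (c) if its order is $\frac12$. For large $j$, whenever it is balanced, Theorem~\ref{theo:line} and \eqref{eq:contra} give
\begin{equation}\label{eq:star}
\Er(R_j)<\Esp(R_j+\varrho,P_j)+\varrho .
\end{equation}
At order $\frac12$ the right side equals $I_{1/2}(P_j)-R_j$, which is at most $\Er(R_j)$. So the order never equals $\frac12$. Being continuous in $\varrho$, it stays below $\frac12$ on $[0,\delta]$.

In the limit, $\alpha^\star_{R_0+\varrho,P_0}\le\frac12$ on $[0,\delta]$. Equality holds for at most one $\varrho$, because it forces $R_0+\varrho$ to be the rate of the triple $(P_0,\frac12,\sigma_{1/2,P_0})$. By Proposition~\ref{prop:known}, the convex function
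\[
\varrho\mapsto\Esp(R_0+\varrho,P_0)+\varrho
\]
is therefore strictly decreasing on $[0,\delta]$. In case (c) this is impossible, since its derivative at $0$ vanishes by \eqref{eq:half}. In cases (a) and (b), we let $j\to\infty$ in \eqref{eq:star} with $\varrho=\delta$ and obtain
\[
\Er(R_0)\le\Esp(R_0+\delta,P_0)+\delta<\Esp(R_0,P_0)=\Er(R_0),
\]
which is again a contradiction.
\end{proof}

\section{Generic Classical-Quantum Channels}\label{sec:generic}

For complex channels with three or more inputs, $\Tr[hJ_{\tau,s}]$ need not vanish. When the output dimension is large enough, however, $\nu_{\tau,s}$ is typically close to $\nu$ only if $\tau$ is nearly symmetric. This is all that Definition~\ref{defn:balanced} requires.

For full-rank outputs, define vectors in $\mathbb R^d$ by
\[
y_{x,x'}(s):=\big(\lambda_{x,i}^s\langle e_{x,i}|W_{x'}^{1-s}|e_{x,i}\rangle\big)_{i=1}^d,\qquad
\dot y_{x,x'}(s):=\frac{y_{x,x'}(s)-y_{x,x'}(\frac12)}{s-\frac12}.
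\]
At $s=\frac12$ the quotient is read as a derivative. Note that $\dot y_{x,x}=0$.

\begin{defn}\label{defn:generic}
A channel with full-rank outputs is \emph{generic} if the following hold for every $x\in\X$.
\begin{enumerate}[label=(G\arabic*)]
\item The commutators $[W_x^{1/2},W_{x'}^{1/2}]$, $x'\ne x$, are linearly independent.
\item For every $s\in(0,1)$, the $2|\X|-1$ vectors $y_{x,x'}(s)$, $x'\in\X$, and $\dot y_{x,x'}(s)$, $x'\ne x$, are linearly independent.
\end{enumerate}
\end{defn}

The name is justified by the next proposition, which is proved in Appendix~\ref{app:generic}.

\begin{prop}\label{prop:ae}
If $d>2|\X|$, then Lebesgue-almost every channel is generic.
\end{prop}

\begin{prop}\label{prop:generic}
For a generic channel there is $\Gamma$ such that every triple $(P,\frac12,\sigma_{1/2,P})$ is $\Gamma$-balanced. The triple is noncommutative unless $P$ is a point mass.
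\end{prop}

\begin{proof}
By \eqref{eq:fixed}, $\sigma^{1/2}=\sum_xp_xW_x^{1/2}$. Hence $[W_x^{1/2},\sigma^{1/2}]=\sum_{x'\ne x}p_{x'}[W_x^{1/2},W_{x'}^{1/2}]$, and (G1) gives the second claim.

The outputs are distinct and have full rank. So for $x\ne x'$, the convex function $\log Q_s(x,x')$ vanishes at $s=0$ and $s=1$ and is negative in between. For $x=x'$ it is identically zero. Consequently there is $s_0>0$, depending only on $\W$, such that every $\tau$ has a Chernoff parameter $s\in[s_0,1-s_0]$. Put
\[
\kappa(x,x'):=\frac{\tau(x,x')}{Q_s(x,x')}-p_xp_{x'} .
\]
Equation~\eqref{eq:fixed} gives $\nu(x,\cdot)=\sum_{x'}p_xp_{x'}\,y_{x,x'}(\frac12)$. Therefore
\[
\nu_{\tau,s}(x,\cdot)-\nu(x,\cdot)=\sum_{x'}\kappa(x,x')\,y_{x,x'}(s)+(s-\tfrac12)\sum_{x'\ne x}p_xp_{x'}\,\dot y_{x,x'}(s).
\]
By (G2) and the compactness of $[s_0,1-s_0]$, there is $A'$, depending only on $\W$, with
\begin{equation}\label{eq:inverse}
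\sum_{x,x'}|\kappa(x,x')|+|s-\tfrac12|\sum_{x\ne x'}p_xp_{x'}\le A'\,\|\nu_{\tau,s}-\nu\|_1 .
\end{equation}
On the other hand, $\sum_{x,x'}p_xp_{x'}[W_x^{1/2},W_{x'}^{1/2}]=0$, so
\[
J_{\tau,s}=\sum_{x,x'}\kappa(x,x')[W_x^s,W_{x'}^{1-s}]+\sum_{x\ne x'}p_xp_{x'}\big([W_x^s,W_{x'}^{1-s}]-[W_x^{1/2},W_{x'}^{1/2}]\big).
\]
The commutators are bounded and Lipschitz in $s$. The trace norm of $J_{\tau,s}$ is thus at most a constant times the left side of \eqref{eq:inverse}, which proves the first claim.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We determined the reliability function on an interval below the critical rate for noncommuting binary-input channels, for real channels with a Golden--Thompson gap, and for generic channels of large output dimension, under the hypotheses of Theorem~\ref{theo:main}. The converse does not estimate the distance distribution of the code. It compares the decoder with rotated copies of itself, and it gains from the failure of the auxiliary state to commute with the outputs.

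We have not settled the question for all c-q channels. The method gives nothing when the auxiliary state commutes with the outputs in use, as it does for classical channels and whenever it is maximally mixed. For complex channels with three or more inputs, we verified the balance condition only in the generic case and only at order $\frac12$. The latter restriction is why case (c) assumes differentiability. Finally, the interval in \eqref{eq:line} has not been optimized and may be short. The lowest rate at which the random coding exponent is exact remains unknown.

\appendix

\section{Proof of Proposition~\ref{prop:ae}}\label{app:generic}

Fix $x\in\X$. Condition (G1) says that a real-analytic Gram determinant does not vanish. The full-rank channels form a connected manifold, so it suffices to give one example. Take $W_x$ diagonal with simple spectrum, and take $W_{x'}^{1/2}$ proportional to $\one+\frac12(|1\rangle\langle j|+|j\rangle\langle1|)$, with a different $j\ge2$ for each $x'\ne x$. The commutators are then nonzero and occupy disjoint matrix entries.

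We turn to (G2). Under Lebesgue measure the spectra are almost surely positive and simple. Given the spectra, the eigenbases are independent and Haar distributed. Condition on all spectra and on $W_x$. For $x'\ne x$, the matrix
\[
\mathsf U_{x'}(i,j):=|\langle e_{x,i}|e_{x',j}\rangle|^2
\]
lies in the affine space $\mathcal A$ of real matrices whose rows and columns sum to one. Karabegov \cite{Kar08} proved that the map $(U_{ij})\mapsto(|U_{ij}|^2)$ from the unitary group to $\mathcal A$ is a submersion almost everywhere. Hence $\mathsf U:=(\mathsf U_{x'})_{x'\ne x}$ has an absolutely continuous law on $\mathcal A^{|\X|-1}$. We have
\[
y_{x,x'}(s)_i=\sum_j\mathsf U_{x'}(i,j)\,\lambda_{x,i}^s\lambda_{x',j}^{1-s},
\]
and we use this formula for all $\mathsf U\in\mathcal A^{|\X|-1}$. It suffices to show that (G2) fails only on a null set of such $\mathsf U$.

A failure of (G2) is a relation
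\begin{equation}\label{eq:relation}
c_x\,y_{x,x}+\sum_{x'\ne x}\big(c_{x'}\,y_{x,x'}(s)+c'_{x'}\,\dot y_{x,x'}(s)\big)=0
\end{equation}
with $s\in(0,1)$ and a unit coefficient vector $\mathbf c\in\mathbb R^{2|\X|-1}$. Since $y_{x,x}\ne0$, the vector $\mathbf c$ lies in the open subset $\mathcal O$ of the sphere on which $(c_{x'},c'_{x'})\ne0$ for some $x'\ne x$.

For such an $x'$, the $i$-th component of \eqref{eq:relation} depends on $\mathsf U_{x'}$ through $\sum_j\mathsf U_{x'}(i,j)\chi_i(\lambda_{x',j})$. Here $\chi_i(\lambda)$ is a nonzero linear combination of $\lambda^{1-s}$ and $\lambda^{1/2}$ if $s\ne\frac12$, and of $\lambda^{1/2}$ and $\lambda^{1/2}\log\lambda$ if $s=\frac12$. Its derivative has at most one positive zero, so $\chi_i$ takes each value at most twice. It is therefore not constant on the $d\ge3$ eigenvalues of $W_{x'}$.

The first $d-1$ rows of a matrix in $\mathcal A$ can be varied independently, subject only to having sum one. So the first $d-1$ components of \eqref{eq:relation} define a submersion on $(0,1)\times\mathcal O\times\mathcal A^{|\X|-1}$. Their zero set is a manifold of dimension
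\[
\dim\mathcal A^{|\X|-1}+(2|\X|-1)-(d-1)<\dim\mathcal A^{|\X|-1}.
\]
Its projection to $\mathcal A^{|\X|-1}$ is a null set, and it contains every $\mathsf U$ for which (G2) fails. \qed

\end{document}
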